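# On less noisy partial orders for one-mode bosonic Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The less noisy orders compare two channels by the information they retain, without requiring that one can simulate the other. For scalar classical Gaussian channels this gives nothing beyond degradation. We ask whether the same holds for quantum Gaussian channels, and answer the question for every pair of one-mode phase-insensitive channels of positive gain (attenuators, amplifiers and additive noise channels), with no energy constraint. The completely and fully quantum less noisy orders reduce to degradation. The less noisy order and its regularization do not: they coincide, and are described by an explicit Möbius inequality between the noise parameters. Within this class, a channel is dominated by one from which it cannot be simulated exactly when it lies strictly beyond the antidegradability threshold and is not a pure-loss channel. The less noisy domination factor of any pair is either one or infinite. As an example, heterodyne detection is less noisy than the additive noise channel of variance $E$, at every blocklength, if and only if $E\ge1/\sqrt2$, although that channel breaks entanglement only for $E\ge1$.

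## 1 Introduction

If a channel $\mathcal N$ is obtained by processing the output of a channel $\mathcal M$, then data processing gives
$$D(\mathcal N(\rho)\|\mathcal N(\sigma))\le D(\mathcal M(\rho)\|\mathcal M(\sigma))\qquad\text{for all states }\rho,\sigma. \tag{1.1}$$
When (1.1) holds, for whatever reason, $\mathcal M$ is called *less noisy* than $\mathcal N$ [2]. Quantum theory offers several versions of this notion, since one may take tensor powers [3] or add a reference system [4]. Hirche, Rouzé and Stilck França [1] arranged these versions into a hierarchy and studied two classes of examples. For Weyl-covariant channels they found less noisy pairs that are not degraded. For bosonic Gaussian channels they studied contraction coefficients, but not the orders.

This leaves a basic question, which we have not seen posed: *when is one bosonic Gaussian channel less noisy than another?* Scalar classical Gaussian channels are totally ordered by degradation, according to their signal-to-noise ratio. A phase-insensitive quantum channel has two noise parameters, so there is room for something else to happen.

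In finite dimensions, several of the orders have recently been separated. Belzig, Gao, Smith and Wu [5] found non-degradable channels that are less noisy than their complements. Zhu and Wang [6] separated the completely less noisy order from degradation, using unbiased estimators whose variance remains small in the presence of a reference. The regularized and complete orders differ as well, through examples based on transposing the output [7, 8]. The closest Gaussian result points in the opposite direction. Mele, Catalano, Fanizza, Giovannetti and Lami [9] proved that a one-mode Gaussian channel has positive quantum capacity unless it is antidegradable. Its environment can therefore dominate it at every blocklength only by simulating it.

In this work we determine all four less noisy orders of [1] for all pairs of one-mode phase-insensitive Gaussian channels of positive gain. The two orders that use a reference reduce to degradation (Proposition 2.1). The other two coincide and are strictly weaker (Theorem 2.2). The additional relations come neither from a comparison that survives a reference nor from a positive map such as transposition.

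They come from complex analysis. The second moment of an unbiased estimator is an entire function of the two noise parameters. The commutation relations give this function two expansions with nonnegative coefficients, and each expansion bounds it on a bidisc. The two bidiscs touch at the antidegradability threshold. Once they overlap, the maximum principle extends the bound to further channels, for any number of modes (Section 3). To show that nothing more is true, even for one channel use, we use truncations of Gaussian wave functions that need not be normalizable (Section 4). Section 5 gives examples.

**Some notations:** Hilbert spaces are separable, logarithms are natural, and $\mathcal N^*$ is the Heisenberg picture of $\mathcal N$. The displacement operators are $D(z)=\exp(z\cdot a^\dagger-\bar z\cdot a)$, $z\in\mathbb C^n$. They are linearly independent, and their span $\mathcal W_n$ is a $*$-algebra that is dense among the bounded operators in the $\sigma$-strong$^*$ topology. We write $\omega_E$ for the thermal state of mean photon number $E>0$. The letter $C$ denotes positive constants that may change from line to line.

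## 2 Partial orders of Gaussian channels

We first recall the orders, then introduce coordinates on the Gaussian channels and state the results.

### 2.1 Channel preorders

> **The orders** [1]. Let $\mathcal M,\mathcal N$ have the same input $A$.
> - $\mathcal M\succeq_{\rm deg}\mathcal N$ if $\mathcal N=\Theta\circ\mathcal M$ for some channel $\Theta$.
> - $\mathcal M\succeq_{\rm l.n.}\mathcal N$ if every finite ensemble has at least as much Holevo information after $\mathcal M$ as after $\mathcal N$.
> - $\mathcal M\succeq^{\rm reg}_{\rm l.n.}\mathcal N$ if $\mathcal M^{\otimes n}\succeq_{\rm l.n.}\mathcal N^{\otimes n}$ for all $n$.
> - $\mathcal M\succeq^{\rm c}_{\rm l.n.}\mathcal N$ if $\mathcal M\otimes{\rm id}_R\succeq_{\rm l.n.}\mathcal N\otimes{\rm id}_R$ for all finite-dimensional $R$.
> - $\mathcal M\succeq^{\rm fq}_{\rm l.n.}\mathcal N$ if, for all such $R$ and all states $\rho_{AR}$, the mutual information between $R$ and the output is at least as large for $\mathcal M$ as for $\mathcal N$.

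The equivalence of $\succeq_{\rm l.n.}$ with (1.1), proved in [1, 3], remains valid in infinite dimensions. One direction holds because Holevo information is an average of relative entropies. For the other, give weight $\varepsilon$ to $\rho$ and $1-\varepsilon$ to $\sigma$. The Holevo information lies between $\varepsilon D(\rho\|\varepsilon\rho+(1-\varepsilon)\sigma)$ and $\varepsilon D(\rho\|\sigma)$. After division by $\varepsilon$, it tends to $D(\rho\|\sigma)$ by lower semicontinuity.

In particular, $\succeq_{\rm deg}$ implies $\succeq^{\rm c}_{\rm l.n.}$, which implies $\succeq^{\rm fq}_{\rm l.n.}$. The last order extends to infinite-dimensional $R$ by truncation, data processing and lower semicontinuity.

The *less noisy domination factor* $\eta_{\rm Re}(\mathcal M,\mathcal N)$ [1, 10] is the least $\eta\in[0,\infty]$ for which (1.1) holds with its right-hand side multiplied by $\eta$.

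### 2.2 Phase-insensitive channels

For $u,v\ge0$ with $v<1+u$, put
$$k:=u+v,\qquad \delta:=1+u-v>0,$$
and define the channel $\mathcal G_{u,v}$ by
$$\mathcal G_{u,v}^*\big(W(z)\big)=D(z),\qquad W(z):=e^{k|z|^2/2}D(\sqrt\delta\,z). \tag{2.1}$$
Its gain is $1/\delta$, and $k$ is the added noise referred to the input, in units of vacuum noise. It maps $\omega_E$ to $\omega_{(E+v)/\delta}$. These are all the one-mode phase-insensitive Gaussian channels of positive gain:

| Channel | $u$ | $v$ |
|---|---|---|
| attenuator $\mathcal E_{\lambda,E}$ | $(1-\lambda)(E+1)/\lambda$ | $(1-\lambda)E/\lambda$ |
| amplifier $\mathcal A_{\kappa,E}$ | $(\kappa-1)E/\kappa$ | $(\kappa-1)(E+1)/\kappa$ |
| additive noise $\mathcal N_E$ | $E$ | $E$ |

The channel is antidegradable if and only if $k\ge1$ [11], and entanglement breaking if and only if $v\ge1$ [12]. We use these two facts only to interpret the results.

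From now on,
$$\mathcal N=\mathcal G_{u,v},\qquad\mathcal M=\mathcal G_{u',v'},$$
and primed quantities such as $k',\delta',W'$ refer to $\mathcal M$. The orders with a reference are easily settled.

**Proposition 2.1.** *Each of the relations $\mathcal M\succeq_{\rm deg}\mathcal N$, $\mathcal M\succeq^{\rm c}_{\rm l.n.}\mathcal N$ and $\mathcal M\succeq^{\rm fq}_{\rm l.n.}\mathcal N$ holds if and only if $u'\le u$ and $v'\le v$.*

*Proof.* If the inequalities hold, then $\mathcal G_{(u-u')/\delta',\,(v-v')/\delta'}$ is a degrading map. It remains to derive them from the fully quantum order.

Let $w$ be a standard complex Gaussian variable. Prepare $A$ in the coherent state $|w\rangle$ and $R$ in $|\sqrt\varepsilon\,w\rangle$. After $\mathcal N$ the joint state is Gaussian. Its mean photon numbers are $n_B=(1+v)/\delta$ and $\varepsilon$, and its correlation is $\sqrt{\varepsilon/\delta}$. Its normal modes have occupations $n_B+O(\varepsilon)$ and $\varepsilon-\varepsilon/(\delta n_B)+O(\varepsilon^2)$. Therefore
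$$I(R:B)=\frac{\varepsilon\ln(1/\varepsilon)}{1+v}+O(\varepsilon),$$
which forces $v'\le v$. If $R$ is prepared in $|\sqrt\varepsilon\,\bar w\rangle$ instead, the denominator $\delta n_B$ becomes $\delta(n_B+1)=2+u$. This forces $u'\le u$. ∎

For $F=\sum_jc_jD(z_j)\in\mathcal W_n$, set
$$F_{\mathcal N}:=\sum_jc_jW(z_j),\qquad F_{\mathcal M}:=\sum_jc_jW'(z_j).$$
These are unbiased estimators of $F$ at the outputs of $\mathcal N^{\otimes n}$ and $\mathcal M^{\otimes n}$. Each is Hermitian exactly when $F$ is. Our main result is the following.

**Theorem 2.2.** *For $\mathcal N=\mathcal G_{u,v}$ and $\mathcal M=\mathcal G_{u',v'}$, the following are equivalent.*

(i) $\mathcal M\succeq^{\rm reg}_{\rm l.n.}\mathcal N$.

(ii) $\mathcal M\succeq_{\rm l.n.}\mathcal N$.

(iii) $\eta_{\rm Re}(\mathcal M,\mathcal N)<\infty$.

(iv) *With $k=u+v$,*
$$u'\le u\qquad\text{and}\qquad v'\le\begin{cases}v,&k\le1,\\[1mm] v\,\dfrac{ku+u'}{u+ku'},&k>1.\end{cases} \tag{2.2}$$

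(v) *For every $n$ and every Hermitian $F\in\mathcal W_n$,*
$$(\mathcal M^{\otimes n})^*(F_{\mathcal M}^2)\le(\mathcal N^{\otimes n})^*(F_{\mathcal N}^2).$$

The fraction is well defined, since $k>1$ and $\delta>0$ imply $u>0$. The implications (i)⇒(ii)⇒(iii) are immediate. We prove (iv)⇒(v)⇒(i) in Section 3 and (iii)⇒(iv) in Section 4.

## 3 Less noisy relations from the maximum principle

In this section we compare the two estimators of an input observable and then convert that comparison into an entropic one.

### 3.1 Second moments as entire functions

The Weyl relations and (2.1) give, on $n$ modes,
$$\begin{aligned}(\mathcal N^{\otimes n})^*\big(W(z)^\dagger W(w)\big)&=e^{k\operatorname{Re}(\bar z\cdot w)+i\delta\operatorname{Im}(\bar z\cdot w)}D(w-z)\\&=e^{u\,\bar z\cdot w+v\,z\cdot\bar w}D(z)^\dagger D(w).\end{aligned} \tag{3.1}$$
Reversing the two factors changes the sign of $\delta$ in the first line, so
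$$(\mathcal N^{\otimes n})^*\big(W(w)W(z)^\dagger\big)=e^{(v-1)\,\bar z\cdot w+(u+1)\,z\cdot\bar w}D(z)^\dagger D(w). \tag{3.2}$$

Fix an $n$-mode state $\sigma$ and a Hermitian $F=\sum_jc_jD(z_j)$. Define the entire function
$$P(x,y):=\sum_{i,j}\bar c_ic_j\,e^{x\,\bar z_i\cdot z_j+y\,z_i\cdot\bar z_j}\operatorname{Tr}\big[\sigma D(z_i)^\dagger D(z_j)\big].$$
It does not depend on the channels, and by (3.1),
$$P(u,v)=\operatorname{Tr}[\mathcal N^{\otimes n}(\sigma)F_{\mathcal N}^2],\qquad P(u',v')=\operatorname{Tr}[\mathcal M^{\otimes n}(\sigma)F_{\mathcal M}^2].$$

**Lemma 3.1.** *The Taylor coefficients of $P$ at $(0,0)$ and at $(-1,1)$ are nonnegative. Moreover, $|P|\le P(u,v)$ on both bidiscs*
$$\mathbb B_1=\{|x|\le u,\ |y|\le v\},\qquad\mathbb B_2=\{|x+1|\le v,\ |y-1|\le u\}.$$

*Proof.* The matrices with entries $\bar z_i\cdot z_j$, $z_i\cdot\bar z_j$ and $\operatorname{Tr}[\sigma D(z_i)^\dagger D(z_j)]$ are positive semidefinite. The Schur product theorem gives nonnegative coefficients at $(0,0)$, and hence the bound on $\mathbb B_1$.

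Since $D(z)^\dagger D(w)=e^{\bar z\cdot w-z\cdot\bar w}D(w)D(z)^\dagger$, we also have
$$P(x,y)=\sum_{i,j}\bar c_ic_j\,e^{(x+1)\,\bar z_i\cdot z_j+(y-1)\,z_i\cdot\bar z_j}\operatorname{Tr}\big[\sigma D(z_j)D(z_i)^\dagger\big].$$
The same argument gives nonnegative coefficients at $(-1,1)$, so $|P|\le P(v-1,u+1)$ on $\mathbb B_2$. By (3.2), this number is the expectation of $F_{\mathcal N}F_{\mathcal N}^\dagger=F_{\mathcal N}^2$. It therefore equals $P(u,v)$. ∎

Two positive expansions of one function are also what drives the linear programming bounds for quantum codes [13].

**Proposition 3.2.** *In Theorem 2.2, (iv) implies (v).*

*Proof.* We must show $P(u',v')\le P(u,v)$. If $v'\le v$, then $(u',v')\in\mathbb B_1$ and we are done. Otherwise (2.2) forces $k>1$, $v>0$ and $u'<u$. Also $u'+1>v'>v$. Thus $u'$ lies in the bounded open set
$$\Omega:=\{x\in\mathbb C:\ |x|<u,\ |x+1|>v\}.$$
Consider the Möbius map
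$$m(x):=v\,\frac{ku+x}{u+kx}.$$
Its pole $x=-u/k$ satisfies $|x+1|=v/k<v$, so it lies outside $\overline\Omega$. Direct substitution gives
$$m(ut)=v\,\frac{k+t}{1+kt},\qquad m(-1+vt)-1=u\,\frac{k-t}{kt-1}.$$
Both fractions have modulus one when $|t|=1$. Consequently $(x,m(x))\in\mathbb B_1\cup\mathbb B_2$ for every $x\in\partial\Omega$.

By Lemma 3.1 and the maximum principle, $|P(x,m(x))|\le P(u,v)$ throughout $\Omega$. Since $P$ has nonnegative coefficients at the origin and $v'\le m(u')$,
$$P(u',v')\le P(u',m(u'))\le P(u,v).\qquad∎$$

### 3.2 From second moments to mutual information

The next argument adapts Hirche's proof that better binary estimation by the environment at every blocklength excludes private communication [8, Theorem 4.1].

We use the following consequence of the wiretap coding theorem [14, 15]. Suppose two finite-dimensional classical-quantum channels on a finite alphabet satisfy $I(X:B)>I(X:B')$ for some input distribution. Then there are pairs of distributions on words of length $l$ whose outputs have trace-norm distance tending to $2$ at $B$ and to $0$ at $B'$, as $l\to\infty$.

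**Proposition 3.3.** *In Theorem 2.2, (v) implies (i).*

*Proof.* Suppose a finite $n$-mode ensemble $\{p_x,\rho_x\}$ has more Holevo information after $\mathcal N^{\otimes n}$ than after $\mathcal M^{\otimes n}$.

We first reduce to finite dimensions. For fixed $p$, Holevo information is trace-norm continuous in the states, in any dimension [16]. We may therefore follow $\mathcal N^{\otimes n}$ by a truncating channel and lose arbitrarily little. On the other side, write
$$\mathcal M^{\otimes n}(\rho_x)=(1-\varepsilon)\tau_x+\varepsilon\tilde\tau_x,$$
where $\tau_x,\tilde\tau_x$ are states and $\tau_x$ has finite rank. The finite-dimensional channel $x\mapsto(1-\varepsilon)\tau_x\oplus\varepsilon|x\rangle\langle x|$ degrades to $x\mapsto\mathcal M^{\otimes n}(\rho_x)$. Their Holevo informations agree in the limit $\varepsilon\to0$.

The coding theorem and data processing now give states $\sigma_0,\sigma_1$ on $nl$ modes with
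$$\|\mathcal N^{\otimes nl}(\sigma_0-\sigma_1)\|_1\to2,\qquad\|\mathcal M^{\otimes nl}(\sigma_0-\sigma_1)\|_1\to0.$$
The map $F\mapsto F_{\mathcal N}$ is a bijection of $\mathcal W_{nl}$. For large $l$, Kaplansky's density theorem therefore gives a Hermitian $F$ with $\|F_{\mathcal N}\|\le1$ and $\operatorname{Tr}[F(\sigma_0-\sigma_1)]\ge1$.

By Uhlmann's theorem, the states $\mathcal M^{\otimes nl}(\sigma_i)$ have purifications $\phi_i$ with $\|\phi_0-\phi_1\|\to0$. Condition (v) gives $\|F_{\mathcal M}\phi_i\|\le1$. Hence
$$1\le\langle\phi_0,F_{\mathcal M}\phi_0\rangle-\langle\phi_1,F_{\mathcal M}\phi_1\rangle\le2\|\phi_0-\phi_1\|\to0,$$
a contradiction. ∎

## 4 Optimality of the less noisy region

Throughout this section we assume condition (iii) of Theorem 2.2, and we fix a finite $\eta\ge\max\{1,\eta_{\rm Re}(\mathcal M,\mathcal N)\}$. We first turn this assumption into an inequality between observables. We then apply that inequality to Gaussian observables.

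### 4.1 A spectral consequence of the order

Let $\ell(s,t)=\int_0^1s^\theta t^{1-\theta}d\theta$ be the logarithmic mean. It lies between the geometric and arithmetic means. For a positive trace-class $\tau$ with eigenvalues $\tau_i$, define in its eigenbasis
$$K_\tau(f):=\int_0^1\operatorname{Tr}[f^\dagger\tau^\theta f\tau^{1-\theta}]\,d\theta=\sum_{i,j}\ell(\tau_i,\tau_j)|f_{ij}|^2.$$
For faithful $\tau$ and trace-class $Y$, define also
$$J_\tau(Y):=\sum_{i,j}\frac{|Y_{ij}|^2}{\ell(\tau_i,\tau_j)}=\sup_{f\ne0\text{ bounded}}\frac{|\operatorname{Tr}f^\dagger Y|^2}{K_\tau(f)}.$$
These are the Bogoliubov–Kubo–Mori form and its dual. We have
$$K_\tau(f)\le\tfrac12\operatorname{Tr}[\tau(f^\dagger f+ff^\dagger)]. \tag{4.1}$$
As a function of $\tau$, the form $K_\tau$ is homogeneous of degree one and increasing in the operator order, so $J_\tau$ is decreasing. For bounded $f$, the quantity $K_\tau(f)$ is trace-norm continuous in $\tau$. This follows from Hölder's inequality and $\|\tau^\theta-\tilde\tau^\theta\|_{1/\theta}\le\|\tau-\tilde\tau\|_1^\theta$ [17].

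Passing from relative entropy to its Hessian is standard [10, 18]. The additional point in the next lemma is a density statement.

**Lemma 4.1.** *If $f,g$ are bounded and $\mathcal N^*(f)=\mathcal M^*(g)$, then for every positive trace-class $\sigma$,*
$$K_{\mathcal M(\sigma)}(g)\le\eta\,K_{\mathcal N(\sigma)}(f). \tag{4.2}$$

*Proof.* Fix $\omega=\omega_E$ and put $\omega'=\mathcal M(\omega)$. By homogeneity and continuity, we may assume that $\sigma$ is a state with $C^{-1}\omega\le\sigma\le C\omega$.

**Step 1: Hessians.** Let $\tau$ be a faithful state, and let $Y$ be Hermitian and traceless with $\pm Y\le C\tau$. Then
$$D(\tau+\varepsilon Y\|\tau)=\tfrac12\varepsilon^2J_\tau(Y)\,(1+O(\varepsilon)).$$
In finite dimensions this follows from Taylor's formula
$$D(\tau+\varepsilon Y\|\tau)=\varepsilon^2\int_0^1(1-s)J_{\tau+s\varepsilon Y}(Y)\,ds$$
and the bounds $(1-C\varepsilon)\tau\le\tau+s\varepsilon Y\le(1+C\varepsilon)\tau$. The formula needs no trace conditions if $D$ is Lindblad's extension $\operatorname{Tr}[A\ln A-A\ln B+B-A]$. In general, compress to the first eigenvectors of $\tau$ and use the convergence of this extension under such compressions [19, Lemma 4].

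Any $X\in\omega^{1/2}\mathcal W_1\omega^{1/2}$ can be written as $X_1+iX_2+(\operatorname{Tr}X)\sigma$, with $X_1,X_2$ Hermitian, traceless and between $-C\sigma$ and $C\sigma$. At either output, $J$ is the sum of the contributions of $X_1$ and $X_2$ and of $|\operatorname{Tr}X|^2$. Hence
$$J_{\mathcal N(\sigma)}(\mathcal N(X))\le\eta\,J_{\mathcal M(\sigma)}(\mathcal M(X)).$$
For $Y=\mathcal M(X)$ it follows that
$$|\operatorname{Tr}g^\dagger Y|^2=|\operatorname{Tr}f^\dagger\mathcal N(X)|^2\le\eta\,K_{\mathcal N(\sigma)}(f)\,J_{\mathcal M(\sigma)}(Y). \tag{4.3}$$

**Step 2: Density.** The characteristic function of $\omega^{1/2}D(w)\omega^{1/2}$ is a nonzero multiple of
$$\exp\big(-(E+\tfrac12)|z|^2-2\sqrt{E(E+1)}\operatorname{Re}\bar wz\big).$$
By (2.1), $\mathcal M$ therefore maps $\omega^{1/2}\mathcal W_1\omega^{1/2}$ onto $\omega'^{1/2}\mathcal W_1\omega'^{1/2}$. The inequalities between the means give
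$$J_{\omega'}(\omega'^{1/2}h\,\omega'^{1/2})\le\tfrac12\operatorname{Tr}[\omega'(h^\dagger h+hh^\dagger)].$$
By the density of $\mathcal W_1$, the $J_{\omega'}$-closure of this image contains all Fock matrix units. It thus contains every $Y$ with $J_{\omega'}(Y)<\infty$.

The forms $J_{\omega'}$ and $J_{\mathcal M(\sigma)}$ are equivalent, so (4.3) holds for all such $Y$. Take $\tau=\mathcal M(\sigma)$ and $Y=\int_0^1\tau^\theta g\tau^{1-\theta}d\theta$. Then $\operatorname{Tr}g^\dagger Y=J_\tau(Y)=K_\tau(g)$, and (4.2) follows. ∎

**Lemma 4.2.** *We have $u'\le u$ and $k'\le k$.*

*Proof.* Take $\sigma=\omega_E$. Apply (4.2) to difference quotients of $W(z)$ and $W'(z)$. By (4.1), it extends to the derivatives $\partial_z^j$ at zero, namely $f=(\sqrt\delta\,a^\dagger)^j$ and $g=(\sqrt{\delta'}a^\dagger)^j$. These shift the photon number by a fixed amount, so
$$K_{\mathcal N(\sigma)}(f)=j!\;\ell\big((E+1+u)^j,(E+v)^j\big),$$
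and likewise for $g$. Cancel $j!$, take $j$-th roots and let $j\to\infty$. This gives $u'\le u$.

Next take $f=W(z)$ and $g=W'(z)$, so that $K_{\mathcal N(\sigma)}(f)\le e^{k|z|^2}$. For a state $\tau$ and a unitary $U$, Jensen's inequality gives $\operatorname{Tr}[U^\dagger\tau^\theta U\tau^{1-\theta}]\ge e^{-\theta D(U\tau U^\dagger\|\tau)}$. For a displaced thermal state the relative entropy is proportional to $|z|^2$. Thus
$$K_{\mathcal M(\sigma)}(g)\ge\frac{e^{k'|z|^2}}{1+C|z|^2},$$
and $|z|\to\infty$ gives $k'\le k$. ∎

The next estimate, in the spirit of Falk and Bruch [20], reverses (4.1) at a logarithmic cost.

**Lemma 4.3.** *Let $\tau$ be positive and trace class, and let $g$ be Hermitian with $g^2\le L\tau$. For every $s>0$,*
$$\operatorname{Tr}[\tau g^2]\le(1+s)K_\tau(g)+Le^{-s}(\operatorname{Tr}\tau)^2.$$

*Proof.* Split the sum $\sum_{i,j}\tau_j|g_{ij}|^2$ into two parts. If $\tau_i\ge e^{-s}\tau_j$, then $\ell(\tau_i,\tau_j)\ge\tau_j(1-e^{-s})/s\ge\tau_j/(1+s)$. For the remaining terms, let $\Pi_j$ be the spectral projection of $\tau$ on $[0,e^{-s}\tau_j)$. They contribute at most
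$$\sum_j\tau_j\|\Pi_jg^2\Pi_j\|\le Le^{-s}\sum_j\tau_j^2.\qquad∎$$

### 4.2 Gaussian tests and their continuation

Write $z=x+i\xi$, and use the position representation in which
$$D(z)\psi(q)=e^{i\xi(q-x)}\psi(q-2x).$$
Fix $\mu\in\mathbb R$ and put
$$\psi_\Lambda(q):=e^{\mu q^2/4}\,\mathbf 1_{|q|\le\Lambda}.$$
We allow $\mu\ge0$, in which case these vectors have no limit as $\Lambda\to\infty$. For $\operatorname{Re}\alpha,\operatorname{Re}\beta>k$, define
$$f_{\alpha,\beta}:=\int e^{-(\alpha\xi^2+\beta x^2)/2}\,W(z)\,dx\,d\xi,$$
and define $g_{\alpha,\beta}$ in the same way with $W'$. Since $k'\le k$, both are bounded and holomorphic in $(\alpha,\beta)$. They are Hermitian for real parameters, and $\mathcal N^*(f_{\alpha,\beta})=\mathcal M^*(g_{\alpha,\beta})$.

Let $V,V'$ be Stinespring isometries of $\mathcal N,\mathcal M$. We omit identities on the environments. Finally, set
$$\Delta_1:=(\alpha-k)(\beta+k-2\mu)+\delta^2,\qquad\Delta_2:=\big(2-\mu(\alpha+k)\big)(\beta-k)-\mu\delta^2,$$
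and define $\Delta_1',\Delta_2'$ using $k',\delta'$.

**Lemma 4.4.** *Let $\alpha_0,\beta_0>k$ be real, with $\Delta_1,\Delta_2>0$ at $(\alpha_0,\beta_0)$. On a complex neighbourhood of this point there is a holomorphic vector-valued function $\Phi$ such that, uniformly,*
$$\|\Phi(\alpha,\beta)-f_{\alpha,\beta}V\psi_\Lambda\|^2\le Ce^{-\Lambda^2/C}. \tag{4.4}$$
*The square of $\langle\Phi(\bar\alpha,\bar\beta),\Phi(\tilde\alpha,\tilde\beta)\rangle$ is the reciprocal of a polynomial in $\alpha,\beta,\tilde\alpha,\tilde\beta$. For real parameters,*
$$\|\Phi(\alpha,\beta)\|^4\,\Delta_1\Delta_2=(2\pi)^5. \tag{4.5}$$
*The same statements hold for $\mathcal M$, with $g$ and the primed quantities.*

*Proof.* Let the parameters first be real. By (3.1), $\|f_{\alpha,\beta}V\psi_\Lambda\|^2$ is the integral, over $(y,x,\tilde x)$ with $|y\pm(\tilde x-x)|\le\Lambda$, of
$$e^{\frac\mu2y^2+\frac\mu2(\tilde x-x)^2-\frac\beta2(x^2+\tilde x^2)+kx\tilde x}\int e^{-\frac\alpha2(\xi^2+\tilde\xi^2)+k\xi\tilde\xi+i\delta(x\tilde\xi-\xi\tilde x)+i(\tilde\xi-\xi)y}\,d\xi\,d\tilde\xi.$$
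With $x_\pm=(\tilde x\pm x)/\sqrt2$, this expression equals
$$\frac{2\pi}{\sqrt{\alpha^2-k^2}}\exp\left(-\frac12\left[\frac{\Delta_1}{\alpha-k}x_-^2+(\beta-k)x_+^2+\frac{(\delta x_++\sqrt2\,y)^2}{\alpha+k}-\mu y^2\right]\right).$$
The quadratic form in $(x_+,y)$ has a positive first diagonal entry and determinant $\Delta_2/(\alpha+k)$. The expression is therefore an integrable Gaussian, with full integral $(2\pi)^{5/2}(\Delta_1\Delta_2)^{-1/2}$.

The same calculation applies to inner products of vectors with two nearby complex parameters. The integrand in $(y,x,\tilde x)$ is again Gaussian, and by continuity it still decays uniformly. Its tail bounds $\|f_{\alpha,\beta}V(\psi_{\tilde\Lambda}-\psi_\Lambda)\|^2$ for $\tilde\Lambda>\Lambda$. This proves convergence, holomorphy of the limit, (4.4) and (4.5).

By Schur's determinant formula, the square of the iterated Gaussian integral is $(2\pi)^5$ divided by the determinant of the full quadratic form in the five integration variables. That determinant is a polynomial in the parameters. ∎

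The parameters we need lie outside the range where $f_{\alpha,\beta}$ is defined. The key step is that $\Phi$ continues analytically to them, and that the order forces $\Phi'$ to continue as well.

**Proposition 4.5.** *Let $\alpha_0,\beta_0>k$, and suppose $\Delta_1,\Delta_2,\Delta_1',\Delta_2'$ are positive at $(\alpha_0,\beta_0)$. Then $\Delta_1'>0$ on the connected component of $\{\Delta_1>0,\ \Delta_2>0\}\subset\mathbb R^2$ that contains this point.*

*Proof.* Join $(\alpha_0,\beta_0)$ to a given point of the component by a real polynomial path, $t\in[0,1]$, lying inside the component. Regard $f,g,\Phi,\Phi'$ as holomorphic functions of $t$ near $0$.

**Step 1: Continuing $\Phi$.** By Lemma 4.4, $\langle\Phi(\bar s),\Phi(t)\rangle^2=1/p(s,t)$ near $(0,0)$, where $p$ is a polynomial with $p(t,t)>0$ on $[0,1]$. Choose $\varrho>0$ so that $p$ has no zero on any closed bidisc of radius $\varrho$ centred at $(t_0,t_0)$, $t_0\in[0,1]$.

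Suppose $\Phi$ has been continued along the interval to a neighbourhood of $t_0$. The squared norm of its $j$-th Taylor coefficient at $t_0$ is the $(j,j)$ coefficient of a branch of $p^{-1/2}$. By Cauchy's estimate this is $O(\varrho^{-2j})$. Hence $\Phi$ extends to the disc of radius $\varrho$ about $t_0$, and the kernel identity persists. Iterating, we extend $\Phi$ to the convex set
$$\mathcal O=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\varrho\}.$$

Let $\varphi$ be the Riemann map from the unit disc onto $\mathcal O$ that fixes $0$ and has positive derivative there. By symmetry, its Taylor coefficients are real. Let $f_j,g_j,\Phi_j,\Phi_j'$ be the Taylor coefficients at $0$ of our four functions composed with $\varphi$. Then $f_j,g_j$ are Hermitian, $\mathcal N^*(f_j)=\mathcal M^*(g_j)$, and
$$\limsup_{j\to\infty}\|\Phi_j\|^{1/j}\le1. \tag{4.6}$$

**Step 2: Exponential bounds.** The operator $g_{\alpha,\beta}$ has a square-integrable Gaussian integral kernel. Viewed as a two-mode vector, it is a multiple of $\exp(\frac12\sum_{i,j}Z_{ij}a_i^\dagger a_j^\dagger)|0\rangle$ with $\|Z\|<1$. Both $Z$ and the multiple depend continuously on the parameters. Its Fock matrix elements therefore decay exponentially, locally uniformly.

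Choose a thermal state $\omega$ hot enough that $\|\mathcal M(\omega)^{-1/2}g_{\alpha,\beta}\|$ is bounded near $(\alpha_0,\beta_0)$. Cauchy's estimates on a small circle then give $B>1$ such that, for all $j\ge1$,
$$\|f_j\|^2\le B^j,\qquad g_j^2\le B^j\mathcal M(\omega),$$
$$\|\Phi_j-f_jV\psi_\Lambda\|^2+\|\Phi_j'-g_jV'\psi_\Lambda\|^2\le B^je^{-\Lambda^2/C}.$$

**Step 3: Continuing $\Phi'$.** Choose $\Lambda^2=O(j)$ so that the last bound is at most $1$, and put
$$\sigma_j:=|\psi_\Lambda\rangle\langle\psi_\Lambda|+B^{-j}\omega.$$
Then $\operatorname{Tr}\sigma_j\le e^{O(j)}$ and $g_j^2\le B^{2j}\mathcal M(\sigma_j)$. In Lemma 4.3 we can thus take $s=O(j)$ with error term at most $1$. Combining that lemma with (4.2) and (4.1), we get
$$\begin{aligned}\|g_jV'\psi_\Lambda\|^2&\le\operatorname{Tr}[\mathcal M(\sigma_j)g_j^2]\\&\le Cj\,K_{\mathcal M(\sigma_j)}(g_j)+1\\&\le C\eta j\operatorname{Tr}[\mathcal N(\sigma_j)f_j^2]+1\\&\le C\eta j\big(\|f_jV\psi_\Lambda\|^2+1\big)+1.\end{aligned}$$
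Hence $\|\Phi_j'\|^2\le Cj(\|\Phi_j\|^2+1)$. By (4.6), the Taylor series of $\Phi'\circ\varphi$ converges on the unit disc, so $\Phi'$ also extends to $\mathcal O$.

The identity $\|\Phi'(t)\|^4\Delta_1'\Delta_2'=(2\pi)^5$ holds for real $t$ near $0$. By real analyticity it holds on $[0,1]$. Thus $\Delta_1'$ cannot vanish along the path, and it stays positive. ∎

### 4.3 Completing the proof

*Proof of Theorem 2.2, (iii)⇒(iv).* Lemma 4.2 gives $u'\le u$ and $d:=k-k'\ge0$. It remains to bound $v'$.

**Step 1: A family of necessary conditions.** Define
$$Q_\mu(r):=(1-\mu k)\,r\,(r-2k+2\mu)-\mu(k-\mu)\delta^2.$$
We claim that if $\mu k<1$, $r>0$ and $Q_\mu>0$ on $[r,\infty)$, then
$$\delta^2-d\Big(r+\frac{\delta^2}r\Big)+d^2\le\delta'^2. \tag{4.7}$$

Choose $\alpha_0>k$ with $\mu(\alpha_0+k)<2$. Then also $\mu(\alpha_0+k')<2$. For sufficiently large $R>r$, the point $(\alpha_0,R-k+2\mu)$ satisfies the hypotheses of Proposition 4.5. Now consider the curve
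$$\alpha=k-\frac{\delta^2-\varepsilon}s,\qquad\beta=s-k+2\mu,\qquad s\in[r,R].$$
On it, $\Delta_1=\varepsilon$ and $\Delta_2=2Q_\mu(s)/s+O(\varepsilon)$. Both are positive for small $\varepsilon>0$. Since $\Delta_1,\Delta_2$ are affine in $\alpha$, they are also positive on the segment joining our starting point to the endpoint $s=R$.

Proposition 4.5 therefore gives $\Delta_1'>0$ at $s=r$. Letting $\varepsilon\to0$ yields $(d-\delta^2/r)(r-d)+\delta'^2\ge0$, which is (4.7).

**Step 2: The case $k\le1$.** If $k<1$, take $\mu=k$, so that $Q_\mu(r)=(1-k^2)r^2$. If $k=1$, then
$$Q_\mu(r)=(1-\mu)\big[r(r-2+2\mu)-\mu\delta^2\big],$$
and Step 1 applies to any given $r>\delta$ once $\mu<1$ is close enough to $1$.

In both cases, let $r\downarrow\delta$ in (4.7). We obtain $(\delta-d)^2\le\delta'^2$, and hence $\delta-k\le\delta'-k'$. Since $\delta-k=1-2v$, this says $v'\le v$.

**Step 3: The case $k>1$.** Put
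$$c:=\frac{u-v}k,\qquad h:=\sqrt{(1-c^2)(k^2-1)},\qquad r_0:=k+c+h,\qquad\mu:=\frac{1-ck}{k-c+h}.$$
Here $\delta=1+ck$, so $-1/k<c\le1$. Also $(k+c)^2-h^2=\delta^2$, which gives
$$r_0+\delta^2/r_0=2(k+c). \tag{4.8}$$
We check that Step 1 applies to every $r>r_0$. First,
$$1-\mu k=\frac{h+c(k^2-1)}{k-c+h}>0.$$
This is clear for $c\ge0$, and for $c<0$ it follows from $c^2k^2<1$. Next, (4.8) gives $(r_0-2c)(r_0-2k)=-(1-ck)^2$, and therefore
$$\frac{Q_\mu(r_0)}{r_0}=(r_0-2k)+2(1-ck)\mu-(r_0-2c)\mu^2=-\frac{\big[(r_0-2c)\mu-(1-ck)\big]^2}{r_0-2c}=0.$$
Finally, $Q_\mu$ is a strictly convex parabola with vertex at $k-\mu$, and
$$r_0-(k-\mu)=\frac{h^2+kh+1-c^2}{k-c+h}\ge0.$$
Hence $Q_\mu>0$ on $(r_0,\infty)$.

Letting $r\downarrow r_0$ in (4.7) and using (4.8), we obtain
$$(k'+c+\delta')(k'+c-\delta')\le h^2.$$
The two factors are $2(u'+u/k)$ and $2(v'-v/k)$, while $h^2=4uv(k^2-1)/k^2$. Thus
$$(ku'+u)(kv'-v)\le uv(k^2-1),$$
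which rearranges to (2.2). ∎

## 5 Consequences and examples

We first describe where the less noisy order differs from degradation.

**Corollary 5.1.** *Let $\mathcal N=\mathcal G_{u,v}$. There is a channel $\mathcal M=\mathcal G_{u',v'}$ that is regularized less noisy than $\mathcal N$ but does not degrade to it if and only if $u+v>1$ and $v>0$. For every such pair the complete and fully quantum orders fail, and no positive trace-preserving map $\Theta$ satisfies $\mathcal N=\Theta\circ\mathcal M$.*

*Proof.* The bound in (2.2) exceeds $v$ exactly when $k>1$, $v>0$ and $u'<u$. In that case, take $u'$ close to $u$ and $v'$ slightly above $v$. This keeps $\delta'>0$. The failure of the two orders follows from Proposition 2.1.

For the last claim, Step 2 of Lemma 4.1 shows that $\mathcal M^*$ is injective on bounded operators. Hence $\Theta^*(W(z))=W'(z)$. The image of the vacuum under $\Theta$ would then have the characteristic function of a thermal state with mean photon number $(v-v')/\delta<0$. No positive operator has this characteristic function. ∎

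**Remark 5.2.** Within our class, less noisy relations pass to tensor powers, but not to tensor products of different pairs. The relations of Corollary 5.1 are destroyed by tensoring both sides with $\mathcal G_{0,0}={\rm id}$.

**Remark 5.3.** The domination factor takes only the values $1$ and $\infty$. By Theorem 2.2, a finite value is at most $1$. Conversely, $\omega_E$ displaced by $w$ has output relative entropy $|w|^2/\ell(E+1+u,E+v)$ with respect to $\omega_E$. The ratio of these quantities for two channels tends to $1$ as $E\to\infty$.

Let ${\rm Het}$ denote heterodyne detection, which maps $\rho$ to the probability density $\langle w|\rho|w\rangle/\pi$. It corresponds to the boundary point $(u',v')=(0,1)$.

**Corollary 5.4.** *The relations ${\rm Het}\succeq_{\rm l.n.}\mathcal G_{u,v}$ and ${\rm Het}\succeq^{\rm reg}_{\rm l.n.}\mathcal G_{u,v}$ are both equivalent to*
$$v(u+v)\ge1.$$

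*Proof.* For $0<\varepsilon<1$ we have
$$\mathcal G_{0,1-\varepsilon}\succeq_{\rm deg}{\rm Het}\succeq_{\rm deg}\mathcal G_{\varepsilon,1}.$$
Indeed, the first channel is a quantum-limited amplifier, which only rescales the heterodyne density. The last is heterodyne detection followed by preparation of the coherent state $|w/\sqrt\varepsilon\rangle$.

If ${\rm Het}\succeq_{\rm l.n.}\mathcal G_{u,v}$, Theorem 2.2 gives $1-\varepsilon\le v\max\{1,k\}$ for all $\varepsilon$. Since $v\le k$, this implies $vk\ge1$.

If $vk>1$, then $k>1$, and $(u',v')=(\varepsilon,1)$ satisfies (2.2) for small $\varepsilon$. This gives the regularized relation. If $vk=1$, apply that case to $\mathcal G_{u,v+\varepsilon}$, let $\varepsilon\to0$, and use lower semicontinuity in (1.1) at each blocklength. ∎

For the additive noise channel and the attenuator with $0<\lambda<1$, this gives a new threshold alongside the familiar one:

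| Channel | Dominated by heterodyne detection | Entanglement breaking |
|---|---|---|
| $\mathcal N_E$ | $E\ge1/\sqrt2$ | $E\ge1$ |
| $\mathcal E_{\lambda,E}$ | $E(2E+1)\ge\lambda^2/(1-\lambda)^2$ | $E\ge\lambda/(1-\lambda)$ |

Between the two thresholds the channel can preserve entanglement, so no measurement can simulate it. Even so, for every ensemble of input states, entangled over any number of modes, its quantum output holds no more information about the label than the classical record of mode-by-mode heterodyne detection. At high loss this starts at $E\approx\lambda^2$, far below the entanglement-breaking value $E\approx\lambda$.

## 6 Conclusions

For one-mode phase-insensitive Gaussian channels of positive gain, degradation and the four less noisy orders of [1] form exactly two levels:
$$\big(\succeq_{\rm deg}\ \Leftrightarrow\ \succeq^{\rm c}_{\rm l.n.}\ \Leftrightarrow\ \succeq^{\rm fq}_{\rm l.n.}\big)\quad\Longrightarrow\quad\big(\succeq^{\rm reg}_{\rm l.n.}\ \Leftrightarrow\ \succeq_{\rm l.n.}\big).$$
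Each level is decided by two explicit inequalities, and the implication cannot be reversed.

Several questions remain. For phase-sensitive or multimode channels, the noise parameters become matrices, and it is natural to ask whether a polynomial hull still describes the regularized order. We have not determined the more capable orders. Finally, our converse uses inputs of unbounded energy, so it would be useful to know how large a violation outside (2.2) can be at a given energy.
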